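# A ONE-ITEM GUARANTEE FOR THE DISTRIBUTIONALLY ROBUST CHANCE-CONSTRAINED KNAPSACK PROBLEM WITH LOG-CONCAVE ENVELOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the chance-constrained knapsack problem (CCKP), items with random volumes are selected so that the capacity is exceeded with probability at most $\alpha$. Xu, Zhang, Xu, and Long treat a nonparametric robust version of the CCKP through an upper bound on the worst-case violation probability. We show that their bound can be exponentially loose, and we give the exact value together with an explicit bound that is always within a factor $\sqrt{12}$ of it. Our main result concerns the robust problem itself, with no surrogate constraint. We assume that $\alpha\le 1/2$ and that the volumes are independent, nonnegative, and stochastically dominated by given bounded log-concave distributions with rational piecewise polynomial densities. The earlier ambiguity set corresponds to uniform dominating distributions. In deterministic polynomial time, we find a solution that satisfies the robust chance constraint exactly and misses the optimal profit by at most the profit of one item. Partial enumeration then gives the ratio $k/(k+1)$ in time $L^{O(k+1)}$, where $L$ is the input length. For every fixed rational $\alpha<1/2$, even with uniform dominating distributions and unit profits, exact optimization is NP-hard, and the exponent cannot be $o(k)$ under the exponential time hypothesis.

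**Key words.** robust optimization, knapsack problem, chance constraint, log-concavity, approximation scheme

**MSC codes.** 90C15, 90C27, 90C59

## 1. Introduction.

Knapsack constraints model the allocation of a limited resource, and the amount that each item consumes is often unknown when the selection is made. For items $N=\{1,\dots,n\}$ with profits $c_i\ge0$, independent volumes $\tilde a_i\ge0$, and a capacity $b\ge0$, the chance-constrained knapsack problem is

$$\text{(CCKP)}\qquad \max_{S\subseteq N}\Big\{\sum_{i\in S}c_i:\ \operatorname{Prob}\Big(\sum_{i\in S}\tilde a_i>b\Big)\le\alpha\Big\}.$$

Even for uniform volumes, computing the violation probability of one set is #P-hard [8]. It can be approximated [2, 12], but an approximate value does not settle the feasibility of a set near the boundary. Earlier work on the CCKP falls into two streams.

In the stochastic stream, the distributions are known. Following Kleinberg, Rabani, and Tardos [13], polynomial-time approximation schemes (PTASs) with exactly feasible output were found for Poisson volumes [10] and normal volumes [11]. Both families are closed under convolution. The schemes for general distributions enlarge both $b$ and $\alpha$ [4, 15]. The closest result to ours is due to De [7]. It keeps $b$ fixed for distributions of bounded kurtosis, which include log-concave ones, but it replaces $\alpha$ by $\alpha+\epsilon$ and takes time $n^{\tilde O(1/\epsilon^2)}$. Recently, Alemán Espinosa, Ibrahimpur, and Swamy [1] gave an exactly feasible PTAS for any monotone symmetric budget function. Their model has one size parameter per item and an exact feasibility oracle, and neither is available here.

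In the robust stream, only a set of plausible distributions is known. Xu, Zhang, Xu, and Long [23] build such a set from a statistic called the maximum average tail probability distribution (MATPD). Their main theorem [23, Theorem 3.1] bounds the worst-case violation probability from above. They then optimize with this bound in place of the chance constraint. The result is feasible, but they give no guarantee relative to the optimum of the robust problem.

We provide such a guarantee for a larger class of ambiguity sets. The difficulty is one of scale. The profitable items may fluctuate exponentially more than the volume of any item that we can afford to discard. Every approximation error must therefore be controlled at the scale of the discarded item, however small $\alpha$ is.

Our contributions are the following.

1. We determine the worst-case violation probability under the MATPD and characterize when the bound of [23] equals it. We also give an explicit bound with relative error at most $\sqrt{12}$ (Theorem 3.1).
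2. For $\alpha\le1/2$ and bounded nonnegative log-concave envelopes with rational piecewise polynomial densities, we find an exactly feasible solution that loses at most the profit of one item. This yields a PTAS that relaxes neither $b$ nor $\alpha$ (Theorem 4.1), and it extends to several constraints (Theorem 5.1). To our knowledge, no exactly feasible PTAS was known even for uniform volumes on arbitrary intervals.
3. For fixed rational $\alpha<1/2$, we show that the loss of one item is unavoidable unless P = NP. Under the exponential time hypothesis (ETH), the exponent of our PTAS is optimal up to a constant factor (Theorem 4.2).

Several tools are borrowed. Enumeration of the most profitable items is due to Sahni [22] and, for several constraints, to Frieze and Clarke [9]. De [7] enumerates items of large variance and matches moments of the others by dynamic programming. Logarithmic moment generating functions serve as effective sizes in [13]. Our new ingredient is Theorem 3.3, which shows that matching three exponentially tilted statistics raises the quantile by only a fraction of one item's mean.

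**Organization.** Section 2 defines the model. Section 3 evaluates the chance constraint and proves the comparison results. Section 4 gives the algorithm and the lower bound. Section 5 treats several constraints, and section 6 concludes.

**Notation.** We write $c(S)=\sum_{i\in S}c_i$, and similarly for other quantities indexed by items. For a bounded random variable $V$, let $\Lambda_V(\theta)=\ln\mathbb Ee^{\theta V}$. The tilted variable $V^\theta$ has the law of $V$ reweighted by $e^{\theta y-\Lambda_V(\theta)}$. Its cumulants are the derivatives of $\Lambda_V$ at $\theta$, and its standard deviation is denoted by $\sigma_V(\theta)$. We put $Q(V)=\min\{y:\operatorname{Prob}(V>y)\le\alpha\}$. The letter $C$ denotes effective absolute constants that may change from line to line.

## 2. Distributionally robust model with tail envelopes.

We call a random variable log-concave if it has a log-concave density.

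**Definition 2.1 (envelope).** An envelope for item $i$ is a bounded, nonnegative, log-concave random variable $A_i$. Its ambiguity set $\mathcal F_i$ consists of the laws of $\tilde a_i$ with $\operatorname{Prob}(\tilde a_i>y)\le\operatorname{Prob}(A_i>y)$ for all $y$.

We take the $A_i$ to be independent. Let $m_i$ be the mean of $A_i$ and $t_i$ the right endpoint of its support, and abbreviate $\Lambda_i=\Lambda_{A_i}$ and $\sigma_i=\sigma_{A_i}$. Let $v(S)$ be the supremum of the violation probability of $S$ over independent volumes with laws in the sets $\mathcal F_i$. The robust problem is

$$\text{(DR-CCKP)}\qquad\max_{S\subseteq N}\{c(S):v(S)\le\alpha\}.$$

The quantile coupling gives $\tilde a_i\le A_i$ for all $i$ simultaneously, and the law of $A_i$ lies in $\mathcal F_i$. Hence

$$v(S)=\operatorname{Prob}(A(S)>b).\tag{2.1}$$

This dominance argument is classical; see [18] for such arguments in chance-constrained programming. By (2.1), our results also apply to the ordinary CCKP with volumes $A_i$.

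In [23], the volumes are $\tilde a_i=\bar a_i+\hat a\tilde z_i$ with $\tilde z_i\in[-1,1]$. The MATPD $1/\mu_i\ge1/2$ imposes $\operatorname{Prob}(\tilde z_i>y)\le(1-y)/\mu_i$ on $[-1,1]$. This is domination by the uniform envelope on $[t_i-w_i,t_i]$, where

$$t_i=\bar a_i+\hat a,\qquad w_i=\hat a\mu_i\le2\hat a .$$

This envelope satisfies the support restriction, so (2.1) holds for the MATPD set. It is nonnegative because it dominates a nonnegative volume.

We use the following known facts about a log-concave $V$ with density $f$, distribution function $F$, and standard deviation $\sigma$.

- **(P1)** Independent sums, reflections, and tilts of log-concave variables are log-concave. The functions $F$ and $1-F$ are log-concave [21]. Thus the hazard rate $f/(1-F)$ is nondecreasing and $f/F$ is nonincreasing inside the support.
- **(P2)** $1/\sqrt{12}\le\sigma\|f\|_\infty\le1$ [5].
- **(P3)** $\mathbb E|V-\mathbb EV|^4\le C\sigma^4$ [16].
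- **(P4)** If $V\ge0$ has mean $m$, then $\sigma\le m$ and $\operatorname{Prob}(V>y)\ge e^{-y/m}$ for $0\le y<m$ [3].

The next lemma is also standard. Part (i) is the self-concordance property used in [6], and part (ii) uses Cramér's doubling argument [20].

**Lemma 2.2.** *There is an absolute constant $\gamma>0$ such that every bounded log-concave $V$ satisfies the following.*

(i) *For $\theta\ge0$ and $j=3,4$, we have $|\Lambda_V^{(j)}(\theta)|\le C\sigma_V(\theta)^j$. Moreover, $|1/\sigma_V(\theta)-1/\sigma_V(0)|\le\gamma\theta$.*

(ii) *With $\sigma=\sigma_V(0)$ and $c_0=1/100$, we have $|\mathbb Ee^{\mathrm i\xi V}|\le(1+c_0\sigma^2\xi^2)^{-1/2}$ for all real $\xi$.*

*Proof.* (i) Apply (P3) to $V^\theta$, and note that $(1/\sigma_V)'=-\Lambda_V'''/(2\sigma_V^3)$.

(ii) Let $\chi$ be the characteristic function of $V$, and put $x=\sigma|\xi|>0$. The density is unimodal and so has total variation $2\|f\|_\infty$. By (P2), $|\chi(\xi)|\le2/x$, which suffices when $x\ge4$. For $x<4$, choose $j$ with $4\le2^jx<8$. The inequality $1-\cos2y\le4(1-\cos y)$ gives $1-|\chi(2\xi)|^2\le4(1-|\chi(\xi)|^2)$. Therefore $1-|\chi(\xi)|^2\ge\frac34\,4^{-j}\ge3x^2/256$, which implies the claim. ∎

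## 3. Evaluating the chance constraint under the ambiguity set.

For a set $S$ of $m\ge1$ items with MATPD envelopes, put $\Delta=t(S)-b$. In this notation, Theorem 3.1 of [23] states that $v(S)\le u(S)$, where

$$u(S)=\frac1{m!\prod_{i\in S}w_i}\sum_{j=0}^m(-1)^j\binom mj(\Delta-2j\hat a)_+^m .$$

**Theorem 3.1.** *Let $S$ have $m\ge1$ items.*

(i) *For MATPD envelopes,*

$$v(S)=\frac1{m!\prod_{i\in S}w_i}\sum_{P\subseteq S}(-1)^{|P|}(\Delta-w(P))_+^m\le u(S).\tag{3.1}$$

*Equality $v(S)=u(S)$ holds if and only if $\Delta\le w_i$ for every $i\in S$ with $\mu_i<2$.*

(ii) *For arbitrary envelopes, $v(S)\le B(S)\le\sqrt{12}\,v(S)$, where*

$$B(S)=\inf_{\theta>0}\frac{\exp\big(\sum_{i\in S}\Lambda_i(\theta)-\theta b\big)}{\sqrt{1+\theta^2\sum_{i\in S}\Lambda_i''(\theta)}} .$$

*Proof.* (i) By (2.1), $v(S)\prod_{i\in S}w_i$ is the volume of $\{y\in\prod_{i\in S}[0,w_i]:y(S)<\Delta\}$. The classical inclusion–exclusion formula for this volume [17] gives the identity in (3.1). The same formula shows that $u(S)\prod_{i\in S}w_i$ is the volume of $\{y\in[0,2\hat a]^S:y(S)<\Delta\}$. The second region contains the first. Their difference has positive volume exactly when $w_i<\min\{\Delta,2\hat a\}$ for some $i\in S$.

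(ii) Put $W=A(S)$. Lemma 3.2 below gives $v(S)\le e^{\Lambda_W(\theta)-\theta b}D_\theta(W)$ for every $\theta>0$, so (3.2) yields $v(S)\le B(S)$. If $b$ is interior to the support of $W$, the first of these inequalities is an equality when $\theta$ is the hazard rate at $b$. The lower bound in (3.2) then yields $B(S)\le\sqrt{12}\,v(S)$. Otherwise $v(S)$ is $1$ or $0$, and we let $\theta\to0$ or $\theta\to\infty$, respectively. ∎

For MATPD envelopes, $B(S)$ is elementary. With $\kappa_i=\sinh(\theta w_i/2)/(\theta w_i/2)$, we have $\Lambda_i(\theta)=\theta m_i+\ln\kappa_i$ and $\theta^2\Lambda_i''(\theta)=1-\kappa_i^{-2}$.

No constant-factor guarantee holds for $u$. Take $\hat a=\bar a_i=\mu_i=1$ and $b=1.6m$. Hoeffding's inequality gives $v(S)\le e^{-m/50}$. On the other hand, $u(S)=2^m\operatorname{Prob}(V_1+\dots+V_m>0.6m)$ for independent $V_i$ uniform on $[-1,1]$. The Cramér rate of this event is below $0.62<\ln2$, so $u(S)$ grows exponentially.

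The following lemma adapts the smoothing argument of [5], with an exponential variable in place of a uniform one.

**Lemma 3.2.** *For bounded log-concave $W$ and $\theta>0$, define*

$$\Phi_\theta(W)=\sup_y e^{\theta y}\operatorname{Prob}(W>y),\qquad D_\theta(W)=e^{-\Lambda_W(\theta)}\Phi_\theta(W).$$

*Let $p$ be the density of $W^\theta-\mathcal E/\theta$, where $\mathcal E$ is an independent standard exponential variable. Then $D_\theta(W)=\|p\|_\infty/\theta$, and*

$$\frac1{\sqrt{12}}\le D_\theta(W)\sqrt{1+\theta^2\sigma_W(\theta)^2}\le1.\tag{3.2}$$

*If $\theta$ is the hazard rate of $W$ at an interior point $q$ of its support, the supremum defining $\Phi_\theta(W)$ is attained at $q$.*

*Proof.* We have

$$p(y)=\theta\,\mathbb E\big[e^{-\theta(W^\theta-y)}\mathbf 1\{W^\theta>y\}\big]=\theta e^{\theta y-\Lambda_W(\theta)}\operatorname{Prob}(W>y).$$

The density $p$ is log-concave with variance $\sigma_W(\theta)^2+\theta^{-2}$, so (P2) gives (3.2). For the last claim, the concave function $\theta y+\ln\operatorname{Prob}(W>y)$ has derivative zero at $q$. ∎

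A constant-factor estimate is too coarse for exact feasibility, so we next compare the quantiles of two sets directly. From now on, $0<\alpha\le1/2$ and $\Theta=16\lceil\log_2(1/\alpha)\rceil$. Given scales $\rho,s>0$, define

$$\phi_i(\theta)=\Big(\frac{16\Lambda_i(\theta)}{\theta\rho},\ \frac{\Lambda_i''(\theta)}{s^2},\ \frac{\Lambda_i'''(\theta)}{s^3}\Big).\tag{3.3}$$

**Theorem 3.3.** *There is an absolute integer constant $J$ with the following property. Let $K$ be a set of items, and let $R$ and $T$ be sets disjoint from $K$. Put $W=A(K\cup R)$, $W'=A(K\cup T)$, and $q=Q(W)$. Let $\eta$ be the hazard rate of $W$ at $q$, and put $\theta=\min\{\eta,\Theta/\rho\}$. Suppose that*

(a) *at least $2J$ items $j\in K$ have $m_j\le\rho$ and $\sigma_j(\theta)\ge s/4$;*

(b) *$\sigma_i(\theta)\le s$ for all $i\in R\cup T$;*

(c) *$\big\|\sum_{i\in T}\phi_i(\theta)-\sum_{i\in R}\phi_i(\theta)\big\|_\infty\le1$.*

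*Then $Q(W')\le q+3\rho/16$.*

*Proof.* The constants $C$ below do not depend on $J$. Write $\sigma=\sigma_W(\theta)$ and $h=\min\{s,1/\theta\}$.

First, we show that

$$\Phi_\theta(W)\le\alpha e^{\theta(q+\rho/16)}.\tag{3.4}$$

By Lemma 3.2, $\operatorname{Prob}(W>y)\le\alpha e^{-\eta(y-q)}$ for all $y$. This proves (3.4) if $\theta=\eta$. If $\theta=\Theta/\rho<\eta$, use this bound for $y\ge q$ and the bound $1$ for $y<q$. We obtain $\Phi_\theta(W)\le e^{\theta q}$, and (3.4) follows from $\alpha e^{\Theta/16}\ge1$.

Second, we show that

$$h\le C\rho,\qquad h/\sigma\le C\theta\rho.\tag{3.5}$$

If $\theta\rho\ge1/(2\gamma)$, then $h\le1/\theta\le2\gamma\rho$. Otherwise, take an item $j$ as in (a). By (P4) and Lemma 2.2(i), $1/\sigma_j(\theta)\ge1/\rho-\gamma\theta\ge1/(2\rho)$, so $h\le s\le8\rho$. This proves the first inequality.

If $\theta=\Theta/\rho$, the second inequality follows from $s\le4\sigma$ and $\theta\rho\ge16$. Suppose instead that $\theta=\eta$, and let $f$ and $F$ be the density and distribution function of $W$. By (P1), $f(y)\le\eta$ for $y\le q$. For $y\ge q$, we have $f(y)\le f(q)/F(q)\le\eta$, because $F(q)=1-\alpha\ge\alpha$. Now (P2) and Lemma 2.2(i) give $1/\sigma\le(\sqrt{12}+\gamma)\theta$. Together with $h\le C\rho$, this proves (3.5).

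Third, we compare $D_\theta(W')$ with $D_\theta(W)$. Let $\chi$ and $\chi'$ be the characteristic functions of the centered versions of $W^\theta$ and $(W')^\theta$. Centering does not change the supremum of the density $p$ in Lemma 3.2. The characteristic function of $-\mathcal E/\theta$ is $\theta/(\theta+\mathrm i\xi)$, so Fourier inversion gives

$$|D_\theta(W')-D_\theta(W)|\le\frac1{2\pi}\int_{\mathbb R}\frac{|\chi(\xi)-\chi'(\xi)|}{\sqrt{\theta^2+\xi^2}}\,d\xi\le\frac{Ch}{\sqrt J\,\sigma}.$$

The last step is Lemma 3.4 below, applied to the tilted summands; its hypotheses follow from (a)–(c). By (3.2), $1/D_\theta(W)\le\sqrt{12}(1+\theta\sigma)$. Using (3.5), we obtain

$$\frac{D_\theta(W')}{D_\theta(W)}\le1+\frac{C}{\sqrt J}\Big(\frac h\sigma+h\theta\Big)\le1+\frac{C\theta\rho}{\sqrt J}\le e^{\theta\rho/16},$$

provided that $J$ is a sufficiently large absolute constant.

Finally, (c) gives $\Lambda_{W'}(\theta)\le\Lambda_W(\theta)+\theta\rho/16$. Combining these estimates with (3.4) yields $\Phi_\theta(W')\le\alpha e^{\theta(q+3\rho/16)}$. Hence $\operatorname{Prob}(W'>q+3\rho/16)\le\alpha$. ∎

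Theorem 3.3 places no upper limit on the sizes of the other items in $K$. It thus resolves the difficulty of scale described in section 1.

**Lemma 3.4.** *Let $Y$, $U$, and $U'$ be sums of independent centered bounded log-concave variables, with $Y$ independent of $U$ and of $U'$. The sums $U$ and $U'$ may be empty. Let $J\ge256$ and $s>0$, and suppose that*

- *at least $2J$ summands of $Y$ have standard deviation at least $s/4$;*
- *all summands of $U$ and $U'$ have standard deviation at most $s$;*
- *the variances of $U$ and $U'$ differ by at most $s^2$, and their third cumulants by at most $s^3$.*

*Let $\chi$ and $\chi'$ be the characteristic functions of $Y+U$ and $Y+U'$, and put $\sigma^2=\operatorname{Var}(Y+U)$. Then, for every $\theta>0$,*

$$\int_{\mathbb R}\frac{|\chi(\xi)-\chi'(\xi)|}{\sqrt{\theta^2+\xi^2}}\,d\xi\le\frac{C\min\{s,1/\theta\}}{\sqrt J\,\sigma}.$$

*Proof.* By scaling, assume that $s=1$. Put $\nu=\operatorname{Var}U$, $\Sigma^2=J+\nu$, and $\sigma_Y^2=\operatorname{Var}Y$. Let $\chi_Y,\chi_U,\chi_{U'}$ denote the characteristic functions of the three sums.

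Consider a summand of $U$ or $U'$ with variance $a\le1$ and third cumulant $\kappa$. For $|\xi|\le1$, its characteristic function is within $a\xi^2/2\le1/2$ of $1$. By (P3), its logarithm is $-a\xi^2/2-\mathrm i\kappa\xi^3/6+O(a^2\xi^4)$. Sum these expansions and use $|e^z-e^{z'}|\le|z-z'|\max\{|e^z|,|e^{z'}|\}$ to obtain

$$|\chi_U-\chi_{U'}|\le C(\xi^2+\Sigma^2\xi^4)\max\{|\chi_U|,|\chi_{U'}|\}.\tag{3.6}$$

For $|\xi|>1$, (3.6) holds by the triangle inequality.

Next, $1+ax\ge(1+x)^a$ for $0\le a\le1$ and $x\ge0$. Lemma 2.2(ii) therefore bounds the maximum in (3.6) by $(1+c_0\xi^2)^{-(\nu-1)/2}$. Among $2J$ summands of $Y$ with standard deviation at least $1/4$, set aside the $J$ of smallest variance. They contribute a factor of at most $(1+c_0\xi^2)^{-J/32}$ to $|\chi_Y|$. The rest of $Y$ is log-concave with variance at least $\sigma_Y^2/2$, so it contributes at most $C\min\{1,1/(\sigma_Y|\xi|)\}$. Since $J/32+(\nu-1)/2\ge\Sigma^2/64$, we get

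$$|\chi-\chi'|\le C(\xi^2+\Sigma^2\xi^4)(1+c_0\xi^2)^{-\Sigma^2/64}\min\Big\{1,\frac1{\sigma_Y|\xi|}\Big\}.$$

Substitute $\xi=x/\Sigma$. Because $\Sigma^2\ge256$,

$$(1+c_0x^2/\Sigma^2)^{-\Sigma^2/64}\le(1+c_0x^2/256)^{-4}.$$

Because $\sigma^2\le2\max\{\sigma_Y^2,\Sigma^2\}$,

$$\min\Big\{1,\frac{\Sigma}{\sigma_Y|x|}\Big\}\le\frac{\sqrt2\,\Sigma}{\sigma}\max\Big\{1,\frac1{|x|}\Big\}.$$

Consequently,

$$|\chi(x/\Sigma)-\chi'(x/\Sigma)|\le\frac{C}{\Sigma\sigma}\,\frac{|x|}{(1+x^2)^2}.$$

It follows that $\int|\chi-\chi'|\,d\xi/|\xi|\le C/(\Sigma\sigma)$ and $\int|\chi-\chi'|\,d\xi\le C/(\Sigma^2\sigma)$. The lemma follows from $\sqrt{\theta^2+\xi^2}\ge\max\{\theta,|\xi|\}$ and $\Sigma\ge\sqrt J$. ∎

The last lemma shows that discarding one item frees more capacity than Theorem 3.3 requires.

**Lemma 3.5.** *Let $W$ and $X$ be independent and log-concave, and let $X\ge0$. If $\alpha\le1/2$, then $Q(W+X)\ge Q(W)+\mathbb EX/4$.*

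*Proof.* Let $F$ be the distribution function of $W$, and put $q=Q(W)$ and $a=\mathbb EX/4$. Define $\lambda_+=F(q+a)-F(q)$ and $\lambda_-=F(q)-F(q-a)$. Log-concavity gives $(F(q)+\lambda_+)(F(q)-\lambda_-)\le F(q)^2$. Since $\lambda_+\le\alpha\le F(q)$, it follows that

$$\lambda_-\ge\frac{F(q)\lambda_+}{F(q)+\lambda_+}\ge\frac{\lambda_+}2 .$$

By (P4), $\operatorname{Prob}(X<a)\le1/4$ and $\operatorname{Prob}(X>2a)\ge1/2$. Hence

$$\operatorname{Prob}(W+X\le q+a)=\mathbb EF(q+a-X)\le F(q)+\frac{\lambda_+}4-\frac{\lambda_-}2\le1-\alpha .$$

The distribution function of $W+X$ is strictly increasing on its support, so $Q(W+X)\ge q+a$. ∎

## 4. Solution methods for the DR-CCKP.

Section 4.1 presents the algorithm, and section 4.2 shows that its guarantee and exponent cannot be substantially improved. All input data are rational. Each envelope has a piecewise polynomial density, given by its breakpoints and full lists of coefficients. Examples include uniform, triangular, and concave piecewise linear densities. The input length is denoted by $L$.

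### 4.1. Enumeration and dynamic programming.

Fix an optimal set $S^*$. Let $c_j^*$ be its $j$th largest profit, with $c_j^*=0$ for $j>|S^*|$.

**Theorem 4.1.** *Let $0<\alpha\le1/2$, and let the envelopes be given as above. For every integer $0\le k\le n$, a deterministic algorithm returns a set $S$ with*

$$v(S)\le\alpha\qquad\text{and}\qquad c(S)\ge c(S^*)-c^*_{k+1}\ge\frac k{k+1}\,c(S^*).$$

*Its running time is $L^{O(k+1)}$ in general, and $n^kL^{O(1)}$ for MATPD envelopes.*

*Proof.* Put $\tau=\lceil\max_it_i/m_i\rceil$ and $M=C_1n\tau^2$, where $C_1\ge2$ is a sufficiently large absolute integer constant. The algorithm has four steps.

*Step 1 (small sets).* Compute $v(S)$ exactly for every $S$ with $|S|\le k+2J$, and accept the feasible sets.

*Step 2 (enumeration).* Enumerate all sets $H$ of $k$ items, all $\rho\in\{m_1,\dots,m_n\}$, and all $\hat\theta\in\{j/(M\rho):j=1,\dots,M\Theta\}$. Put $N_\rho=\{i\notin H:m_i\le\rho\}$. For each $i\in N_\rho$, compute a rational $\hat\sigma_i$ within a factor $\sqrt2$ of $\sigma_i(\hat\theta)$. Then enumerate all $G\subseteq N_\rho$ with $|G|=2J$, and put

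$$K=H\cup G,\qquad s=2\min_{j\in G}\hat\sigma_j,\qquad I=\{i\in N_\rho\setminus G:\hat\sigma_i\le s/2\}.$$

*Step 3 (dynamic programming).* With $\phi_i$ as in (3.3), give each $i\in I$ a label $\ell_i\in\mathbb Z^3$ satisfying $\|\ell_i-4n\phi_i(\hat\theta)\|_\infty\le1$. For every attainable label sum $\ell$, find a most profitable $T\subseteq I$ with that sum. Numbering the items of $I$ consecutively, this is done by the recursion $g(i,\ell)=\max\{g(i-1,\ell),\,c_i+g(i-1,\ell-\ell_i)\}$.

*Step 4 (certification).* For each such $T$, let $A_i^+$ be $A_i$ rounded up to a multiple of $\rho/(16n)$. Accept $K\cup T$ if $\operatorname{Prob}(A(K)+A^+(T)>b)\le\alpha$. At the end, return the most profitable accepted set.

First, we verify feasibility. We have $A(T)\le A^+(T)\le A(T)+\rho/16$. By (2.1), every accepted set is feasible. Moreover, Step 4 accepts $K\cup T$ whenever

$$Q(A(K\cup T))\le b-\rho/16.\tag{4.1}$$

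Second, we control the discretization. Call $(\hat\theta-1/(M\rho),\hat\theta]$ the cell of $\hat\theta$. Every $i\in N_\rho$ has $0\le A_i\le\tau\rho$. For $\theta$ in the cell, the densities of $A_i^\theta$ and $A_i^{\hat\theta}$ therefore agree within a factor $e^{\tau/M}\le2$. So do their variances, since a variance is a minimum of mean squared deviations. Thus, throughout the cell,

$$\hat\sigma_i/2\le\sigma_i(\theta)\le2\hat\sigma_i.\tag{4.2}$$

For $i\in I$, this gives $\sigma_i(\theta)\le\min\{s,\tau\rho\}$. Using Lemma 2.2(i) and the identity $\Lambda_i(\theta)/\theta=\int_0^1\Lambda_i'(x\theta)\,dx$, we obtain

$$\|\phi_i(\theta)\|_\infty\le C\tau,\qquad\|\phi_i'(\theta)\|_\infty\le C\tau^2\rho$$

on the cell. For large $C_1$, it follows that $\|\ell_i-4n\phi_i(\theta)\|_\infty\le2$ throughout the cell. Hence any $R,T\subseteq I$ with equal label sums satisfy condition (c) of Theorem 3.3 at every $\theta$ in the cell.

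Third, we prove the profit guarantee. If $|S^*|\le k+2J$, Step 1 accepts $S^*$. Otherwise, let $H$ consist of the $k$ most profitable items of $S^*$. Let $e$ be an item of largest mean in $S^*\setminus H$, and put $\rho=m_e$ and $S'=S^*\setminus\{e\}$. Lemma 3.5 gives

$$q:=Q(A(S'))\le b-\rho/4.$$

Let $\eta$ be the hazard rate of $A(S')$ at $q$, and put $\theta=\min\{\eta,\Theta/\rho\}$. Choose the grid point $\hat\theta$ whose cell contains $\theta$. Since $S'\setminus H\subseteq N_\rho$, we may let $G$ consist of the $2J$ items of $S'\setminus H$ with the largest $\hat\sigma_i$. Then $R=S'\setminus K$ is a subset of $I$.

For these choices, Step 3 finds a set $T$ with the same label sum as $R$ and with $c(T)\ge c(R)$. Conditions (a) and (b) of Theorem 3.3 follow from (4.2), and (c) was verified above. Therefore

$$Q(A(K\cup T))\le q+3\rho/16\le b-\rho/16 .$$

By (4.1), the set $K\cup T$ is accepted. Its profit is at least $c(S^*)-c_e$, and $c_e\le c^*_{k+1}\le c(S^*)/(k+1)$.

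Finally, we bound the running time. Markov's inequality gives $\operatorname{Prob}(A_i>2m_i)\le1/2$. Log-concavity of the tail then gives $\operatorname{Prob}(A_i>y)\le2^{-y/(2m_i)}$ for $y\ge2m_i$. The number $\operatorname{Prob}(A_i>t_i/2)$ is a positive rational of polynomial length, so $\tau=L^{O(1)}$. Also $\Theta=O(L)$. Hence the grid and the dynamic programming tables have polynomial size.

For $i\in N_\rho$, we have $\hat\theta A_i\le\tau\Theta$. The integrals $\mathbb E[A_i^je^{\hat\theta A_i}]$, $0\le j\le3$, can thus be computed to polynomially many bits in polynomial time by truncating the exponential series. This precision suffices for the numbers $\hat\sigma_i$ and the labels, because $\sigma_i(\hat\theta)^2\ge e^{-\tau\Theta}\sigma_i(0)^2\ge2^{-L^{O(1)}}$.

The variable $A^+(T)$ takes $O(n^2\tau)$ values, and its law is computed exactly by rational convolution. It remains to evaluate the tail of a sum of at most $k+2J$ envelopes at rational points. Each density is a rational combination of $L^{O(1)}$ truncated powers $(y-a)_+^j/j!$, where the zeroth power is a step function. These satisfy

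$$\frac{(y-a)_+^j}{j!}*\frac{(y-a')_+^{j'}}{j'!}=\frac{(y-a-a')_+^{j+j'+1}}{(j+j'+1)!}.$$

Each tail can therefore be evaluated exactly in time $L^{O(k+1)}$, which gives the general bound. For MATPD envelopes, (3.1) has at most $2^{k+2J}$ terms with a common denominator of polynomial length. Since $\binom nj2^j\le2n^j$, the total time is $n^kL^{O(1)}$. ∎

The choice $k=0$ gives a polynomial-time algorithm with $c(S)\ge c(S^*)-\max_ic_i$. The choice $k=\min\{n,\lceil1/\epsilon\rceil\}$ gives a PTAS. For MATPD envelopes, the ratio and the factor $n^k$ match those of Sahni's scheme for deterministic volumes [22].

### 4.2. Limits of improvement.

The $k$-SUM problem asks whether some $k$ of $p$ given integers sum to zero. It is NP-hard when $k$ is part of the input. Under the ETH, it cannot be solved in time $p^{o(k)}$, even for integers with $O(k\log p)$ bits [19]. Kulik and Shachnai [14] reduce the same problem to a knapsack with two linear constraints. We show that one chance constraint is enough.

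**Theorem 4.2.** *Fix a rational $\alpha\in(0,1/2)$, and consider the DR-CCKP with MATPD envelopes and unit profits. Unless P = NP, it has neither an exact polynomial-time algorithm nor a fully polynomial approximation scheme with feasible output. Under the ETH, it has no such approximation scheme with running time $L^{o(1/\epsilon)}$.*

*Proof.* Let $z_1,\dots,z_p$ be an instance of $k$-SUM. Fix a rational $\omega>0$ with $2\omega\le\sqrt{2\alpha}\le1-2\omega$; in particular, $\omega\le1/4$. Choose a rational $\beta>0$ such that

$$g:=2\alpha-\beta^2\in\Big[\frac{\omega^2}{48k},\frac{\omega^2}{24k}\Big].$$

Then $\omega\le\beta\le1-\omega$. Put

$$\delta=\frac g{8k(1+\max_i|z_i|)},\qquad\nu_i=\frac{g-\delta^2/2}k-2\beta\delta z_i\in\Big[\frac g{2k},\frac{5g}{4k}\Big].$$

Choose rationals $r_i>0$ with $|r_i^2/3-\nu_i|\le\delta^2/(4k)$. Bisection finds $\beta$ and the $r_i$ in polynomial time. We have $r_i\le\sqrt{6g/k}\le\omega/(2k)$ and $|\delta z_i|\le\omega/(2k)$.

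Create $p$ narrow items, the $i$th with a uniform envelope of mean $3+\delta z_i$ and half-width $r_i$. Create two wide items with uniform envelopes on $[0,1]$, and set $b=3k+2-\beta$. These are MATPD envelopes with $\hat a=1/2$, $\bar a_i=t_i-1/2$, and $\mu_i=2w_i$.

Each narrow envelope lies within $\omega/k$ of $3$, so any $k+1$ narrow items exceed $b$ surely. Now let $S$ consist of both wide items and a set $T$ of $k$ narrow items. The variable $X=A(T)+2-b$ lies in $[\beta-\omega,\beta+\omega]\subseteq[0,1]$. For $0\le x\le1$, the sum of the two wide envelopes exceeds $2-x$ with probability $x^2/2$. Therefore

$$2v(S)=\mathbb EX^2=(\beta+\delta z(T))^2+\sum_{i\in T}\frac{r_i^2}3=2\alpha+\delta^2\Big(z(T)^2-\frac12\Big)+\zeta,$$

where $|\zeta|\le\delta^2/4$. Since $z(T)$ is an integer, $S$ is feasible exactly when $z(T)=0$.

The optimum is thus $k+2$ for a yes-instance and at most $k+1$ otherwise. A feasible $(1-\epsilon)$-approximation with $\epsilon=1/(k+3)$ distinguishes these cases, and all the claims follow. ∎

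With unit profits, Theorem 4.1 packs at least $|S^*|-1$ items in polynomial time. By Theorem 4.2, this is best possible for $\alpha<1/2$ unless P = NP.

## 5. Extension to the multidimensional problem.

Section 5.2 of [23] considers $d$ individual chance constraints. Row $r$ has its own capacity $b_r$, tolerance $\alpha_r$, and envelopes, and the volumes are independent within each row. Define $S^*$ and $c_j^*$ for this problem as before.

**Theorem 5.1.** *Suppose that every row satisfies the assumptions of Theorem 4.1. For every integer $0\le k\le n$, a deterministic algorithm returns a set $S$ that satisfies all $d$ robust chance constraints and has*

$$c(S)\ge c(S^*)-\sum_{j=k+1}^{k+d}c_j^*\ge\frac k{k+d}\,c(S^*).$$

*Its running time is $L^{O(k+d)}$ in general, and $n^kL^{O(d)}$ for MATPD envelopes.*

*Proof.* In Step 1, test all sets of at most $k+d(2J+1)$ items. In Step 2, enumerate one set $H$ and, for each row $r$, a triple $(\rho_r,\hat\theta_r,G_r)$ with its associated set $I_r$. Put $K=H\cup\bigcup_rG_r$ and $I=\bigcap_rI_r$. In Step 3, concatenate the labels of all rows into vectors in $\mathbb Z^{3d}$. In Step 4, require acceptance in every row. Feasibility and the time bounds follow as before.

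Suppose that $S^*$ is not covered by Step 1, and let $H$ consist of its $k$ most profitable items. For each row $r$, let $e_r\in S^*\setminus H$ have the largest mean in that row, and call this mean $\rho_r$. Put $S'=S^*\setminus\{e_1,\dots,e_d\}$. By Lemma 3.5 and nonnegativity, the quantile of $S'$ in row $r$ is at most $b_r-\rho_r/4$.

Choose $\theta_r$, $\hat\theta_r$, and $G_r$ from $S'$ as in the proof of Theorem 4.1. Then $R=S'\setminus K\subseteq I$. Step 3 finds a set $T$ with the label sum of $R$ and with $c(T)\ge c(R)$. Theorem 3.3 gives (4.1) in every row, so $K\cup T$ is accepted. Its profit is at least $c(S')$, and $S'$ omits at most $d$ items of $S^*\setminus H$. ∎

## 6. Conclusions.

For $\alpha\le1/2$, the MATPD model can be solved to within one item without replacing or relaxing its chance constraint. The same holds for all bounded nonnegative log-concave envelopes with rational piecewise polynomial densities, so shape information beyond a single slope can be used at polynomial cost.

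These are complexity results. The constant $J$ enters the exponent of the running time, we have not optimized it, and we report no numerical experiments. Finding a practical algorithm with the same guarantee remains open. Our proofs also do not cover $\alpha>1/2$, unbounded envelopes, or envelopes whose tails are log-concave but whose densities are not.
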